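# Sample Thresholds for the Conditioning of Unfolded ISTA and ADMM Networks at Gaussian Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unfolded networks such as LISTA and ADMM-CSNet recover a vector of length $m$ from $n<m$ linear measurements. Their optimization guarantees assume that the tangent kernel is well conditioned at a Gaussian initialization. We ask for how many training samples this assumption is true, and whether that number grows with the depth $L$. We consider smooth soft-thresholding and observations with small entries, as in compressed sensing. We prove that, at every fixed depth, the threshold is $m$ for a feed-forward network and $m+n$ for LISTA. With one more sample, the kernel is exactly singular within distance of order $m^{-1/2}$ of the initialization. ADMM-CSNet behaves differently, because its dual variable acts as a skip connection. If the soft threshold $\lambda$ exceeds $\ln 2$, its kernel stays well conditioned up to $n+(L-1)m$ samples. When $n=o(m)$, this matches the parameter count, and the constant $\ln 2$ is sharp: for $\lambda\le\ln 2$ the threshold falls back to $m$.

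## I. Introduction

Recovering a signal $\mathbf x\in\mathbb R^m$ from measurements $\mathbf y=A\mathbf x+\mathbf e\in\mathbb R^n$ is a basic task in imaging and signal processing. Algorithm unfolding approaches it by turning $L$ iterations of a classical solver into the layers of a trainable network. The learned iterative soft-thresholding algorithm (LISTA) [1] and the ADMM compressive sensing network (ADMM-CSNet) [2] both arise in this way.

Shah et al. [3] studied the training of these networks through the PL$^*$ condition of [4]. They assume that the least eigenvalue $\lambda_0$ of the tangent kernel at initialization is positive. They then bound, in terms of $\lambda_0$, the number $T$ of samples for which PL$^*$ holds on a ball. From upper bounds on $\lambda_0$ and from simulations, they argue that ADMM-CSNet tolerates more samples than LISTA, and LISTA more than a feed-forward network (FFNN). They give no lower bound on $\lambda_0$, and the survey [5] still states its positivity as a hypothesis.

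Lower bounds are known for networks with one output. A layer of width nearly linear in $T$ suffices [6], [7], and so does a nearly linear number of parameters [8], [9]. The limiting spectrum for $T$ proportional to the width and a bounded number of outputs is found in [10]. The rank results [11], [12] do not give the size of $\lambda_0$. An unfolded network differs from the models of [6]–[10] because its output dimension *equals* its width. The closest work with this feature is [13], which mainly treats a single sample, orthogonal weights, and the top of the spectrum.

We show that this feature decides whether depth improves the conditioning. Our contributions are as follows.

- For the FFNN and LISTA, we find the sharp thresholds $m$ and $m+n$. Neither depends on $L$. The kernel can therefore be ill conditioned even when the parameters outnumber the $mT$ constraints by an arbitrarily large constant factor.
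- For ADMM-CSNet with soft threshold $\lambda>\ln2$, we prove a lower bound of optimal order up to $n+(L-1)m$ samples. For $L\ge3$ and $n$ proportional to $m$, the conditioning thresholds are thus strictly ordered as suggested in [3].
- For $n=o(m)$, we determine the ADMM-CSNet threshold for every $\lambda$. It jumps from $m$ to $(L-1)m$ at $\lambda=\ln2$.

The proofs use three known ideas. Hermite expansions give lower bounds on feature covariances, as in [6]. Identity terms keep the layer maps invertible, as for linear residual networks in [14]. A barrier potential [15], [16] controls the least eigenvalue of a sum of rank-one matrices. Our Lemma 5 is a martingale version of a type of bound proved for independent vectors by Yaskov [17].

**Outline:** Section II defines the networks and the problem. Section III relates the kernel to PL$^*$ and lists the results we quote. Section IV contains the theorems, Section V verifies their assumptions for sparse recovery, and Section VI concludes. Longer proofs are in the Appendix.

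**Notations:** We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. The entrywise product is $\odot$, and $S^{\circ3}=S\odot S\odot S$. Limits are taken as $m\to\infty$, and "w.h.p." means with probability tending to one. We write $\xi=O_P(b)$ if $\xi/b$ is bounded in probability. Throughout, $\delta\in(0,1)$ is fixed. Positive constants $c,C$ may change between lines and depend only on $L,\lambda,\delta$ and the constant $\kappa$ of Section IV-A.

## II. Problem Formulation

### A. LISTA and ADMM-CSNet

Fix $L\ge2$ and $\lambda>0$. The smooth soft-thresholding function of [3] and its derivative are

$$\sigma(x)=\ln(1+e^{x-\lambda})-\ln(1+e^{-x-\lambda}),\qquad \sigma'(x)=1-\frac{\sinh\lambda}{\cosh\lambda+\cosh x}.$$

Put $a=\sigma'(0)=2/(1+e^\lambda)$ and $g(x)=\sigma(x)-ax$. Then $a\le\sigma'<1$, $g$ is odd, $g'''(0)>0$, $|g(x)|\le C|x|^3$, and $|g'(x)|\le Cx^2$.

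Let $Y=[\mathbf y_1,\dots,\mathbf y_T]$. We use the parameterization of [3] with zero initial states. The pre-activations $Z^l\in\mathbb R^{m\times T}$ and the output are given by $Z^0=0$ and

$$Z^l=\frac{W_1^l}{\sqrt n}Y+\frac{W_2^l}{\sqrt m}\phi(Z^{l-1})+\psi(Z^{l-1}),\qquad \mathcal F(\mathbf w)=\frac{\sigma(Z^L)}{\sqrt m}.\tag{1}$$

Here $\mathbf w$ collects all $W_1^l\in\mathbb R^{m\times n}$ and $W_2^l\in\mathbb R^{m\times m}$. The three networks are as follows.

- **LISTA:** $\phi=\sigma$ and $\psi=0$.
- **FFNN:** LISTA with $W_1^2,\dots,W_1^L$ removed.
- **ADMM-CSNet:** $\phi(x)=2\sigma(x)-x$ and $\psi(x)=x-\sigma(x)$.

To obtain the last case, note that the ADMM updates of [3] give $\mathbf z^l=\sigma(\tilde{\mathbf z}^l)$ and $\mathbf u^l=\tilde{\mathbf z}^l-\mathbf z^l$, where $\tilde{\mathbf z}^l$ is the pre-activation. Thus $\psi$ produces the dual variable $\mathbf u^l$, and $\phi$ produces $\mathbf z^l-\mathbf u^l$. In all cases $\phi$ and $\psi$ are odd and $1$-Lipschitz.

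### B. Problem Formulation

The initialization $\mathbf w_0$ has independent $\mathcal N(0,1)$ entries. For targets $X\in\mathbb R^{m\times T}$, the loss is $\mathcal L(\mathbf w)=\frac12\|\mathcal F(\mathbf w)-X\|_F^2$. The tangent kernel is $K(\mathbf w)=\nabla\mathcal F\,\nabla\mathcal F^\top\in\mathbb R^{mT\times mT}$, and $\lambda_0=\lambda_{\min}(K(\mathbf w_0))$.

We ask for which $T$ the kernel is well conditioned on a ball $B(\mathbf w_0,R)$ of fixed radius. Since $W_2^1$ multiplies zero, counting parameters shows that $K$ is singular everywhere if

$$T>Ln+(L-1)m.\tag{2}$$

The question is how close each network comes to this limit.

## III. Revisiting the Tangent Kernel and the PL$^*$ Condition

With $\mathbf r=\mathrm{Vec}(\mathcal F(\mathbf w)-X)$, we have $\|\nabla\mathcal L\|^2=\mathbf r^\top K\mathbf r$. Hence the PL$^*$ inequality $\|\nabla\mathcal L\|^2\ge2\mu\mathcal L$ holds on a set *for all targets* if and only if $K\succeq\mu I$ on that set.

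Suppose that $K\succeq\mu I$ on $B(\mathbf w_0,R)$. While gradient flow stays in the ball, $\frac{d}{dt}\|\mathbf r\|\le-\sqrt\mu\,\|\dot{\mathbf w}\|$. So if $\|\mathcal F(\mathbf w_0)-X\|_F<R\sqrt\mu$, the flow never leaves the ball and the loss decays as $e^{-2\mu t}$ [4]. Arbitrary targets are covered by training the rescaled output $\tau(\mathcal F(\mathbf w)-\mathcal F(\mathbf w_0))$ of [18] with $\tau>\|X\|_F/(R\sqrt\mu)$.

We quote the following results. In them, $W$ is an $m\times m$ standard Gaussian matrix.

- **(F1)** [19], [20] The singular values of a $p\times q$ standard Gaussian matrix, $p\ge q$, lie within $\sqrt q+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$. With the same probability, a $1$-Lipschitz function of a standard Gaussian vector is within $t$ of its mean. Smooth functions of such a vector satisfy the Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$.
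- **(F2)** [21] A nonzero polynomial $p$ of degree at most three in Gaussian variables satisfies $\Pr(|p|\le t\|p\|_{L^2})\le Ct^{1/3}$.
- **(F3)** [22] The least singular value of $W$ is $O_P(m^{-1/2})$.
- **(F4)** [23] For each fixed integer $p\ge1$, w.h.p. $\|(W/\sqrt m)^p\|\le p+2$.
- **(F5)** [24], [25] For fixed $z$ with $|z|\le1$, the empirical singular value distribution of $W/\sqrt m-zI$ converges in probability to a law whose support contains $0$.

## IV. Conditioning Guarantees

### A. Assumptions

Define

$$\epsilon=\max_i\frac{\|\mathbf y_i\|}{\sqrt n},\qquad \hat Y=\frac{Y}{\epsilon\sqrt n},\qquad \gamma=\|\hat Y\|\ge1.$$

The observations are deterministic and may vary with $m$. Unless stated otherwise, we assume the following for a fixed $\kappa>0$.

- **(A1)** $n\le(1-\kappa)m$ and $T\le m/\kappa$.
- **(A2)** $\hat Y\hat Y^\top\succeq\kappa I_n$ and $(\hat Y^\top\hat Y)^{\circ3}\succeq\kappa I_T$.
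- **(A3)** $\zeta:=(\epsilon^2+m^{-1/2})\,\gamma\ln^2m\to0$.

Assumption (A2) says that the observations span $\mathbb R^n$ and are well separated. Assumption (A3) requires their entries to be small. This is the usual scaling in compressed sensing, where $k$-sparse signals give $\epsilon^2$ of order $k/n$. Deleting samples cannot decrease $\lambda_{\min}(K)$, so our lower bounds also hold for subsets of the data.

We first separate the linear part of the network. Equation (1) reads

$$Z^l=\epsilon W_1^l\hat Y+M_lZ^{l-1}+V_l\,g(Z^{l-1}).$$

For LISTA and the FFNN, $V_l=W_2^l/\sqrt m$ and $M_l=aV_l$. For ADMM-CSNet,

$$V_l=\frac{2W_2^l}{\sqrt m}-I,\qquad M_l=(1-a)\Big(I+\varrho\frac{W_2^l}{\sqrt m}\Big),\qquad \varrho=\frac{2a-1}{1-a}=\frac{3-e^\lambda}{e^\lambda-1}.\tag{3}$$

Starting from $U_0=0$ and $N_0=0$, define

$$U_l=M_lU_{l-1}+W_1^l/\sqrt m,\qquad N_l=M_lN_{l-1}+V_l\,g(Z^{l-1}).\tag{4}$$

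Write $\phi(x)=\alpha x+\beta g(x)$, where $(\alpha,\beta)$ is $(a,1)$ or $(2a-1,2)$. Then

$$Z^l=\epsilon\sqrt m\,U_l\hat Y+N_l,\qquad \Phi_l:=\frac{\phi(Z^l)}{\sqrt m}=\alpha\epsilon U_l\hat Y+E_l,\qquad E_l:=\frac{\alpha N_l+\beta g(Z^l)}{\sqrt m}.\tag{5}$$

For a matrix $S$ depending on $\mathbf w$, let $J(S)^2=\sum_{s,i}\|\nabla_{\mathbf w}S_{si}\|^2$.

**Lemma 1.** *Fix $R>0$. W.h.p. the following hold for all $l\le L$.*

1. *At $\mathbf w_0$, we have $\|E_l\|_F^2+J(E_l)^2\le C\epsilon^6T$ and $J(N_l)^2\le C\epsilon^6mT$.*
2. *On $B(\mathbf w_0,R)$, the matrices $M_l,V_l,U_l$ have norm at most $C$, and the columns of $\Phi_l$ have norm at most $C\epsilon$. Moreover,*
$$\|Z^l\|_{\max}\le C\epsilon\sqrt{\ln m},\qquad \|E_l\|\le C\epsilon^3\gamma\ln m,\qquad\|\Phi_l\|\le C\epsilon\gamma.$$
3. *On $B(\mathbf w_0,R)$,*
$$\|U_l(\mathbf w)-U_l(\mathbf w_0)\|\le C\|\mathbf w-\mathbf w_0\|/\sqrt m,\qquad \|E_l(\mathbf w)-E_l(\mathbf w_0)\|\le CR\zeta\epsilon^3.$$

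The proof is in the Appendix.

Next, for $\Delta\in\mathbb R^{m\times T}$ put $\mathcal Q(\Delta)=\|\nabla_{\mathbf w}\langle\Delta,Z^L\rangle\|^2$, and let $\theta(\mathbf w)=\min_{\|\Delta\|_F=1}\mathcal Q(\Delta)$. The quadratic form of $K$ is $\mathcal Q(\sigma'(Z^L)\odot\Delta)/m$, so

$$a^2\theta(\mathbf w)\le m\lambda_{\min}(K(\mathbf w))\le\theta(\mathbf w).\tag{6}$$

Back-propagation gives

$$\mathcal Q(\Delta)=\sum_{l=1}^L\operatorname{tr}(\Delta_lG_l\Delta_l^\top),\qquad G_l=\epsilon^2\hat Y^\top\hat Y+\Phi_{l-1}^\top\Phi_{l-1},\tag{7}$$

where $\Delta_L=\Delta$ and $\Delta_{l-1}=M_l^\top\Delta_l+g'(Z^{l-1})\odot(V_l^\top\Delta_l)$. For the FFNN, the first term of $G_l$ is absent when $l\ge2$.

By Lemma 1, $\|g'(Z^l)\|_{\max}\le C\epsilon^2\ln m$ on the ball. Downward induction on $l$ therefore gives

$$\|\Delta_l-B_l\Delta\|_F\le C\epsilon^2\ln m\,\|\Delta\|_F,\qquad B_l=M_{l+1}^\top\cdots M_L^\top,\quad B_L=I.\tag{8}$$

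The next lemma identifies the largest order that $\lambda_0$ can have.

**Lemma 2.** *If $T\ge(1+\delta)n$, then w.h.p. $\lambda_0\le C\epsilon^6/m$ for all three networks.*

*Proof.* If the rows of $\Delta$ lie in $\ker Y$, then $\langle\Delta,Z^L\rangle=\langle\Delta,N_L\rangle$ for all $\mathbf w$. These $\Delta$ form a space of dimension $m(T-n)$. The trace of $\mathcal Q$ on it is at most $J(N_L)^2\le C\epsilon^6mT$. Now apply (6). ∎

**Definition 1.** A network is *well conditioned* if there is $c>0$ such that, for each fixed $R$, w.h.p. $\lambda_{\min}(K(\mathbf w))\ge c\epsilon^6/m$ for all $\mathbf w\in B(\mathbf w_0,R)$. It is *ill conditioned* if $m\lambda_0/\epsilon^6\to0$ in probability.

### B. Thresholds of LISTA and the FFNN

In these two networks, the hidden layers reach the output only through the square matrix $W_2^L$, which is nearly singular. In one output direction, the last layer must therefore fit the data almost alone.

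**Theorem 1.** *Let $T_0=m$ for the FFNN and $T_0=m+n$ for LISTA. Suppose that $T>T_0$.*

1. *For arbitrary observations, $K$ is singular at a point whose distance from $\mathbf w_0$ is $O_P(m^{-1/2})$.*
2. *Under (A1)–(A3), the network is ill conditioned. More precisely,*
$$\frac{m\lambda_0}{\epsilon^6}=O_P\Big(\frac1{m(T-T_0)}\Big).$$

*Proof.* Let $s$ be the least singular value of $W_2^L$. Choose unit singular vectors with $(W_2^L)^\top\mathbf u=s\mathbf u'$. The matrix $G_L$ has rank at most $T_0$ and depends only on the first $L-1$ layers. Let $\mathbf v_1,\dots,\mathbf v_d$ be an orthonormal basis of its kernel, so that $d\ge T-T_0$.

Hold these vectors fixed. The gradient of $\mathbf u^\top Z^L\mathbf v_j$ with respect to the last layer vanishes, and hence

$$\mathcal Q(\mathbf u\mathbf v_j^\top)=s^2\,\big\|\nabla_{\mathbf w}(\mathbf u'^\top\Phi_{L-1}\mathbf v_j)\big\|^2.\tag{9}$$

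Replacing $W_2^L$ by $W_2^L-s\mathbf u\mathbf u'^\top$ moves $\mathbf w$ by $s$, leaves $G_L$ unchanged, and makes (9) zero. Part 1 follows from (F3) and (6).

For part 2, split $\Phi_{L-1}$ as in (5). Up to sign, $\mathbf u'$ is uniform on the sphere and independent of the first $L-1$ layers. So w.h.p.

$$\mathbb E_{\mathbf u'}\sum_j\|\nabla_{\mathbf w}(\mathbf u'^\top E_{L-1}\mathbf v_j)\|^2\le J(E_{L-1})^2/m\le C\epsilon^6.$$

By Lemma 1(3), the corresponding sum for the linear part is at most $Cm^{-1}\sum_j\epsilon^2\|\hat Y\mathbf v_j\|^2$. For LISTA this is zero, because $\ker G_L\subset\ker Y$.

For the FFNN, $U_{L-1}$ is a constant times a product of independent Gaussian matrices, each divided by $\sqrt m$. Each factor acts on an $n$-dimensional subspace that is independent of it. By (F1) and (A1), the least singular value of $U_{L-1}$ is at least $c$ w.h.p. Since $a\epsilon U_{L-1}\hat Y\mathbf v_j=-E_{L-1}\mathbf v_j$, the linear part contributes at most $C\|E_{L-1}\|_F^2/m\le C\epsilon^6$.

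Averaging (9) over $j$ and using Markov's inequality gives $\theta(\mathbf w_0)=s^2\,O_P(\epsilon^6/d)$. The claim follows from (F3) and (6). ∎

The singular point in part 1 is a critical point with positive loss for suitable targets. For those targets, PL$^*$ fails with every constant on any ball containing it. The next theorem shows that $T_0$ is sharp.

**Theorem 2.** *The FFNN is well conditioned if $T\le(1-\delta)m$. LISTA and ADMM-CSNet are well conditioned if $T\le n+(1-\delta)m$.*

The main step is to show that each hidden layer of an unfolded network supplies almost $m$ new directions. Let $\Pi$ be the orthogonal projection of $\mathbb R^T$ onto $\ker Y$, and put

$$\tilde G_l=\epsilon^6(I-\Pi)+\Pi E_{l-1}^\top E_{l-1}\Pi.$$

**Lemma 3.** *Consider LISTA or ADMM-CSNet. Let $1\le r\le L-1$ and $T\le n+(1-\delta)rm$. For each fixed $R$, w.h.p. throughout $B(\mathbf w_0,R)$,*

$$\tilde G_l\preceq CG_l\quad(2\le l\le L),\qquad \sum_{l=L-r+1}^{L}\tilde G_l\succeq c\epsilon^6I.$$

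Lemma 3 and Theorem 2 are proved in the Appendix.

### C. Threshold of ADMM-CSNet

By Lemma 3, both unfolded networks have enough hidden features for about $n+(L-1)m$ samples. They differ in whether the gradient reaches those features. In (3), the dual variable adds a multiple of the identity to the Gaussian matrix. The identity dominates when $|\varrho|<1$, which is exactly the condition $\lambda>\ln2$.

**Theorem 3.** *If $\lambda>\ln2$ and $T\le n+(1-\delta)(L-1)m$, then ADMM-CSNet is well conditioned.*

*Proof.* Choose $p$ with $(p+2)|\varrho|^p\le\frac12$, and put $S=-\varrho W_2^l/\sqrt m$. By (F1) and (F4), w.h.p. $\|S\|\le3$ and $\|S^p\|\le\frac12$ at $\mathbf w_0$. The identity

$$(I-S)^{-1}=(I+S+\dots+S^{p-1})(I-S^p)^{-1}$$

then gives $\|M_l^{-1}\|\le C$. On the ball, $M_l$ changes by at most $CR/\sqrt m$. Hence $\|B_l^{-1}\|\le C$ there.

Let $\|\Delta\|_F=1$. By Lemma 1, $\|\tilde G_l^{1/2}\|\le C\epsilon^3\gamma\ln m$. So (8) gives

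$$\|(\Delta_l-B_l\Delta)\tilde G_l^{1/2}\|_F\le C\zeta\epsilon^3.$$

Using (7) and Lemma 3 with $r=L-1$, we obtain

$$\begin{aligned}C\,\mathcal Q(\Delta)^{1/2}&\ge\Big(\sum_{l=2}^L\|\Delta_l\tilde G_l^{1/2}\|_F^2\Big)^{1/2}\ge\Big(\sum_{l=2}^L\|B_l\Delta\tilde G_l^{1/2}\|_F^2\Big)^{1/2}-C\zeta\epsilon^3\\&\ge c\Big(\operatorname{tr}\Big[\Delta\sum_{l=2}^L\tilde G_l\,\Delta^\top\Big]\Big)^{1/2}-C\zeta\epsilon^3\ \ge\ (c-C\zeta)\epsilon^3.\end{aligned}$$

Since $\zeta\to0$, the theorem follows from (6). ∎

The condition on $\lambda$ cannot be relaxed.

**Theorem 4.** *If $\lambda\le\ln2$, $n=o(m)$ and $T\ge(1+\delta)m$, then ADMM-CSNet is ill conditioned.*

*Proof.* We work at $\mathbf w_0$ and fix $\eta>0$. Now $\varrho\ge1$, so (F5) applies to $M_L$ with $z=-1/\varrho$. Thus there is $c_\eta>0$ such that, w.h.p., some subspace $\mathcal U\subset\mathbb R^m$ of dimension at least $c_\eta m$ satisfies

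$$\|M_L^\top\mathbf u\|\le\eta\|\mathbf u\|\qquad(\mathbf u\in\mathcal U).$$

For large $m$, $\dim\ker G_L\ge T-m-n\ge\delta m/2$. By Lemma 1, $\sum_lE_l^\top E_l$ has trace at most $C\epsilon^6m$. Compress it to $\ker G_L$ and keep the lower half of the eigenvalues. This gives a subspace $\mathcal V\subset\ker G_L$ of dimension at least $\delta m/4$ such that

$$\|E_l\mathbf v\|\le C\epsilon^3\|\mathbf v\|\qquad(\mathbf v\in\mathcal V,\ l\le L).$$

The matrices $\Delta$ with columns in $\mathcal U$ and rows in $\mathcal V$ form a space of dimension at least $c_\eta\delta m^2/4$. For large $m$ this exceeds $Lmn$. The space therefore contains a $\Delta$ with $\|\Delta\|_F=1$ that satisfies all the linear equations $\Delta_l\hat Y^\top=0$, $1\le l\le L$.

For this $\Delta$, the terms $l=1$ and $l=L$ of (7) vanish. By (5), the others equal $\|\Delta_lE_{l-1}^\top\|_F^2$. For $l<L$, the rightmost factor of $B_l$ is $M_L^\top$. Hence (8) and Lemma 1 give

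$$\|\Delta_lE_{l-1}^\top\|_F\le\|B_l\Delta E_{l-1}^\top\|_F+C\zeta\epsilon^3\le C(\eta+\zeta)\epsilon^3.$$

So w.h.p. $m\lambda_0\le C(\eta+\zeta)^2\epsilon^6$, where $C$ does not depend on $\eta$. As $\eta$ was arbitrary, the theorem follows. ∎

**Comparison of the three networks:** The table collects Theorems 1–4 and the count (2).

| Network | Well conditioned if | Ill conditioned if |
|---|---|---|
| FFNN | $T\le(1-\delta)m$ | $T>m$ |
| LISTA | $T\le n+(1-\delta)m$ | $T>n+m$ |
| ADMM-CSNet, $\lambda>\ln2$ | $T\le n+(1-\delta)(L-1)m$ | $T>Ln+(L-1)m$ |
| ADMM-CSNet, $\lambda\le\ln2$ | $T\le n+(1-\delta)m$ | $T\ge(1+\delta)m$ and $n=o(m)$ |

The first two rows do not involve $L$. They are therefore unchanged if the FFNN is deepened to match the parameter count of LISTA, as in the experiments of [3]. Those experiments use $\lambda=1>\ln2$.

The gap between the two unfolded networks is large. For both, (7) and Lemma 1 show that $m\|K(\mathbf w_0)\|$ is of order $\epsilon^2\gamma^2$. Suppose that $\lambda>\ln2$ and

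$$n+(1+\delta)m\le T\le n+(1-\delta)(L-1)m.\tag{10}$$

Then the condition number of $K(\mathbf w_0)$ is of order $\gamma^2\epsilon^{-4}$ for ADMM-CSNet. For LISTA, with the same data and the same number of parameters, it is larger by a factor of order at least $m^2$, in probability.

## V. A Sparse Recovery Example

We verify the assumptions for a random model similar to the one simulated in [3]. Let $A$ have independent $\mathcal N(0,1/n)$ entries. Let each $\mathbf x_i$ have a uniformly random support of size $k$, with independent uniform signs $\pm1$ as its nonzero entries. Let $\mathbf e_i\sim\mathcal N(0,\nu kI/n)$, where $1/\nu$ is a fixed signal-to-noise ratio. All of these are independent of each other and of $\mathbf w_0$. Constants in this section may depend on $\nu$.

**Proposition 1.** *Suppose that*

$$m^{3/4}\le n\le(1-\delta)m,\qquad(1+\delta)n\le T\le m/\delta,\qquad 1\le k\le\frac{n^{3/2}}{m^{1/2}\ln^3m}.$$

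*Then w.h.p. the observations $\mathbf y_i=A\mathbf x_i+\mathbf e_i$ satisfy (A1)–(A3), and $\epsilon^2=(1+\nu+o(1))k/n$.*

*Proof.* Put $S=(X^\top X/k+\nu I)/(1+\nu)$. It has unit diagonal, and $S\succeq cI$. The matrices $\mathbf x_i\mathbf x_i^\top/k$ have norm one and mean $I/m$. The matrix Chernoff bound [26] gives

$$\Pr(\|XX^\top\|/k\ge t)\le m\big(eT/(mt)\big)^t\qquad(t\ge eT/m),$$

so w.h.p. $\|S\|\le C\ln m$.

Given $X$, the matrix $\bar Y=Y/\sqrt{(1+\nu)k}$ has the law of $\Omega S^{1/2}/\sqrt n$, where $\Omega$ is an $n\times T$ standard Gaussian matrix. By (F1), w.h.p. $\bar Y\bar Y^\top\succeq cI$ and $\|\bar Y\|^2\le C(m/n)\ln m$.

By Bernstein's inequality, $\bar S=\bar Y^\top\bar Y$ satisfies $\|\bar S-S\|_{\max}\le C\sqrt{\ln m/n}$ w.h.p. This gives the value of $\epsilon$ and shows that $\hat Y=(1+o(1))\bar Y$. Assumption (A3) now follows from the bounds on $k$ and $n$.

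Finally, $\sum_jS_{ij}^2\le\|S\|S_{ii}$, and likewise for $\bar S$. Bounding the spectral norm by the largest absolute row sum gives

$$\|\bar S^{\circ3}-S^{\circ3}\|\le C\sqrt{\ln m/n}\,(\|\bar S\|+\|S\|)\to0.$$

The Schur product theorem gives $S^{\circ3}\succeq cI$, which completes (A2). ∎

For example, take $n=m/5$, $k$ of order $m/\ln^3m$, $\lambda=1$, and $T$ as in (10). The condition number is then $O(\ln^7m)$ for ADMM-CSNet and at least of order $m^2$ for LISTA.

## VI. Conclusion

We determined how many samples the tangent kernel of an unfolded network tolerates near a Gaussian initialization. For LISTA and the FFNN, the last layer alone sets the threshold. For ADMM-CSNet with $\lambda>\ln2$, the dual variable lets every hidden layer contribute.

Several questions remain open. When $n$ is proportional to $m$, our two bounds for ADMM-CSNet with $\lambda>\ln2$ differ by $(L-1)n$, a factor of less than $1+n/m$. We also do not know whether the transition at $\ln2$ persists in that regime. Our lower bounds need small observations and a fixed depth. Finally, the results concern a ball around the initialization. They do not decide convergence for distant targets without output rescaling, since gradient descent may then leave the ball.

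## Appendix

***Proof of Lemma 1:*** We first work at $\mathbf w_0$. By (F1), w.h.p. every weight matrix has norm at most $3\sqrt m$.

Condition only on the matrices $W_2^l$, and suppose that they satisfy this bound. By (1), $Z^l$ is an odd function of the standard Gaussian vector formed by all the $W_1^j$. By induction on $l$, each column of $Z^l$ is a $C\epsilon$-Lipschitz function of this vector. The whole matrix is $C\epsilon\gamma$-Lipschitz in the Frobenius norm.

By (F1), each entry of $Z^l$ is therefore centered and sub-Gaussian at scale $C\epsilon$. A union bound gives $\|Z^l\|_{\max}\le b_0:=C\epsilon\sqrt{\ln m}$ w.h.p. The $\ell_6$ norm of a column is $C\epsilon$-Lipschitz and has mean at most $C\epsilon m^{1/6}$. A union bound over the columns, followed by Hölder's inequality, gives w.h.p.

$$\sum_{s,i}(Z^l_{si})^6\le C\epsilon^6mT,\qquad\sum_{s,i}(Z^l_{si})^4\le C\epsilon^4mT.\tag{11}$$

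Let $\bar g$ be $g$ composed with clipping to $[-b_0,b_0]$. It is odd and $C\epsilon^2\ln m$-Lipschitz. For unit vectors $\mathbf u$ and $\mathbf v$, the variable $\mathbf u^\top\bar g(Z^l)\mathbf v$ is thus centered and $C\epsilon^3\gamma\ln m$-Lipschitz. Apply (F1) over $\frac14$-nets of the two spheres, which contain at most $9^{m+T}$ pairs. Since $\bar g(Z^l)=g(Z^l)$ w.h.p., we get

$$\|g(Z^l)\|\le C\epsilon^3\gamma\sqrt m\ln m,\qquad\|g(Z^l)\|_F^2\le C\epsilon^6mT,\tag{12}$$

where the second bound comes from (11). By (4), $N_l$ satisfies (12) as well. With (5) and the bounds on the weights, this proves part 2 at $\mathbf w_0$ and the bound on $\|E_l\|_F$.

Now let $\rho=\|\mathbf w-\mathbf w_0\|\le R$, and take $m$ so large that $R\le\sqrt{\ln m}$ and $R\zeta\le1$. The matrices $M_l,V_l,U_l$ change by at most $C\rho/\sqrt m$. By (1),

$$\|Z^l(\mathbf w)-Z^l(\mathbf w_0)\|_F\le\rho\epsilon\gamma+\rho\|\Phi_{l-1}(\mathbf w_0)\|+C\|Z^{l-1}(\mathbf w)-Z^{l-1}(\mathbf w_0)\|_F,$$

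so this difference is at most $C\rho\epsilon\gamma$. The same recursion for a single column shows that each column moves by at most $C\rho\epsilon$. In particular, the entrywise and columnwise bounds persist.

It follows that $g(Z^l)$ changes by at most $C\rho\epsilon^3\gamma\ln m$ in the Frobenius norm. By (4) and (12), $N_l$ changes by at most the same order in the spectral norm. Dividing by $\sqrt m$ proves part 3, and the rest of part 2 follows.

Finally, the column estimate gives $\|\nabla_{\mathbf w}Z^l_{si}\|\le C\epsilon$ at $\mathbf w_0$. By (11), $J(g(Z^l))^2\le C\epsilon^6mT$. For a fixed matrix $S$, the map $W\mapsto WS/\sqrt m$ has a Jacobian of Frobenius norm $\|S\|_F$. The product rule in (4) therefore gives

$$J(N_l)\le C\big(J(N_{l-1})+J(g(Z^{l-1}))+\|N_{l-1}\|_F+\|g(Z^{l-1})\|_F\big).$$

Induction and (5) complete part 1. ∎

The remaining proofs use two auxiliary lemmas.

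**Lemma 4.** *Let $\mathbf z\sim\mathcal N(\boldsymbol\mu,\epsilon^2\Gamma)$ in $\mathbb R^T$, where*

$$\|\boldsymbol\mu\|_\infty\le C\epsilon\sqrt{\ln m},\qquad\max_i\Gamma_{ii}\le C,\qquad\|\Gamma\|\le C\gamma^2,\qquad\Gamma^{\circ3}\succeq cI.$$

*For $\mathbf v\ne0$, put $f=\langle\phi(\mathbf z),\mathbf v\rangle$. Then, for large $m$ and all $t>0$,*

$$\|f\|_{L^2}\ge c\epsilon^3\|\mathbf v\|,\qquad\Pr\big(|f|\le t\|f\|_{L^2}\big)\le Ct^{1/3}+C\zeta^2/t^2.$$

*Proof.* Write $\phi(x)=\alpha x+bx^3+q(x)$, where $b\ne0$ and $|q'(x)|\le Cx^4$. Let $f_1$ be $\langle q(\mathbf z),\mathbf v\rangle$ minus its mean. Then $p=f-f_1$ is a cubic polynomial in $\mathbf z$.

The third Hermite component of $p$ has second moment $6b^2\epsilon^6\,\mathbf v^\top\Gamma^{\circ3}\mathbf v$, whatever $\boldsymbol\mu$ is. Hence $\|p\|_{L^2}\ge c\epsilon^3\|\mathbf v\|$. By the Poincaré inequality,

$$\mathbb Ef_1^2\le\epsilon^2\|\Gamma\|\sum_iv_i^2\,\mathbb E\,q'(z_i)^2\le C\epsilon^{10}\gamma^2\ln^4m\,\|\mathbf v\|^2\le C\zeta^2\|p\|_{L^2}^2.$$

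So $\frac12\le\|f\|_{L^2}/\|p\|_{L^2}\le2$ for large $m$. If $|f|\le t\|f\|_{L^2}$, then either $|p|\le3t\|p\|_{L^2}$ or $|f_1|\ge t\|p\|_{L^2}$. Apply (F2) to the first event and Chebyshev's inequality to the second. ∎

**Lemma 5.** *For $t,D>0$ there is $c'=c'(\delta,t,D)>0$ with the following property. Let $\mathbf h_1,\dots,\mathbf h_H\in\mathbb R^d$ be adapted to a filtration, with $1\le d\le(1-\delta)H$. Suppose that the conditional law of each $\mathbf h_j$ given the past satisfies*

$$\Pr(|\langle\mathbf h_j,\mathbf v\rangle|<t)\le\delta/8\quad\text{for all unit }\mathbf v.$$

*Then, outside an event of probability at most $e^{-\delta^2H/8}$, the bound $\sum_j\|\mathbf h_j\|^2\le DH^2$ implies $\sum_j\mathbf h_j\mathbf h_j^\top\succeq c'HI$.*

*Proof.* Put $S_j=d^{-1}\sum_{i\le j}\mathbf h_i\mathbf h_i^\top$. For a constant $\omega\ge\max(1,2/t^2)$, define

$$\Psi_j=\max_{\ell<\lambda_{\min}(S_j)}\big\{\ln\det(S_j-\ell I)+d\omega\ell\big\}.$$

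The objective is concave and tends to $-\infty$ at both ends. At its maximizer $\ell_j$, the matrix $Q_j=(S_j-\ell_jI)^{-1}$ has trace $d\omega$. Thus $\|Q_j\|\ge\omega$, which gives $\ell_j\ge-1$. Also, $\Psi_0=-d\ln\omega-d$. Evaluating the $j$th objective at $\ell_{j-1}$ gives

$$\Psi_j\ge\Psi_{j-1}+\ln\big(1+\mathbf h_j^\top Q_{j-1}\mathbf h_j/d\big).$$

Fix an orthonormal eigenbasis of $Q_{j-1}$. Consider the sum of the eigenvalues whose eigenvectors $\mathbf v$ satisfy $|\langle\mathbf h_j,\mathbf v\rangle|<t$. Its conditional mean is at most $\delta d\omega/8$. With conditional probability at least $1-\delta/4$, it is at most $d\omega/2$, and then $\mathbf h_j^\top Q_{j-1}\mathbf h_j/d\ge t^2\omega/2$.

By the Azuma–Hoeffding inequality, this happens for at least $(1-\delta/2)H$ indices, except with probability $e^{-\delta^2H/8}$. All other increments are nonnegative, so

$$\Psi_H\ge(1-\tfrac\delta2)H\ln(t^2\omega/2)-d\ln\omega-d\ge H\big(\tfrac\delta2\ln\omega-|\ln(t^2/2)|-1\big).$$

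If $\sum_j\|\mathbf h_j\|^2\le DH^2$, the AM–GM inequality gives

$$\ln\det(S_H-\ell_HI)\le d\ln(1+DH^2/d^2)\le2\sqrt D\,H.$$

For $\omega$ large enough in terms of $\delta,t,D$, the last two displays force $d\omega\ell_H\ge H$. Hence $dS_H\succeq d\ell_HI\succeq(H/\omega)I$. ∎

***Proof of Lemma 3:*** Let $\mathbf v\in\mathbb R^T$ and $\mathbf v'=(I-\Pi)\mathbf v$. By (A2), $\|\mathbf v'\|\le C\|\hat Y\mathbf v\|$. By (5),

$$E_{l-1}\Pi\mathbf v=\Phi_{l-1}\mathbf v-\alpha\epsilon U_{l-1}\hat Y\mathbf v-E_{l-1}\mathbf v'.$$

Lemma 1 and (A3) give $\|E_{l-1}\|\le C\epsilon$ on the ball. Therefore

$$\|E_{l-1}\Pi\mathbf v\|+\epsilon^3\|\mathbf v'\|\le\|\Phi_{l-1}\mathbf v\|+C\epsilon\|\hat Y\mathbf v\|,$$

which proves $\tilde G_l\preceq CG_l$.

For the second claim, it suffices to show that

$$\sum_{l=L-r}^{L-1}\|E_l\mathbf v\|^2\ge c\epsilon^6\|\mathbf v\|^2\qquad(\mathbf v\in\ker Y).\tag{13}$$

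By Lemma 1(3), we need only prove this at $\mathbf w_0$. We may assume that $d:=T-n\ge1$.

First reveal all the $W_2^l$, and the $W_1^l$ with $l<L-r$. Then reveal the $H=rm$ rows of $W_1^{L-r},\dots,W_1^{L-1}$ one at a time. Given the past, the corresponding row $\mathbf z$ of $Z^l$ has law $\mathcal N(\boldsymbol\mu,\epsilon^2\hat Y^\top\hat Y)$, where $\boldsymbol\mu$ is determined by the past.

Set $\mathbf h=\epsilon^{-3}\Pi\phi(\mathbf z)$ if $\|\boldsymbol\mu\|_\infty\le C\epsilon\sqrt{\ln m}$, and $\mathbf h=\epsilon^{-3}\Pi\phi(\mathbf z-\boldsymbol\mu)$ otherwise. Lemma 4 applies in both cases. For a small constant $t$ and large $m$, these vectors thus satisfy the hypothesis of Lemma 5 in the $d$-dimensional space $\ker Y$.

W.h.p. the second case never occurs, because $Z^l$ and $\epsilon W_1^l\hat Y$ both have entries of size $O(\epsilon\sqrt{\ln m})$. Since $\Phi_l\Pi=E_l\Pi$, we then have

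$$\sum_j\mathbf h_j\mathbf h_j^\top=m\epsilon^{-6}\sum_{l=L-r}^{L-1}\Pi E_l^\top E_l\Pi.$$

By Lemma 1(1), the trace of this matrix is at most $CmT\le CH^2$. Lemma 5 now gives (13). ∎

***Proof of Theorem 2:*** For the unfolded networks, Lemma 3 with $r=1$ gives $G_L\succeq c\epsilon^6I$ on the ball. The term $l=L$ of (7), together with (6), proves the claim. It remains to prove the same bound on $G_L$ for the FFNN.

At $\mathbf w_0$, given the first $l-1$ layers, the rows $\mathbf z_1,\dots,\mathbf z_m$ of $Z^l$ are independent with law $\mathcal N(0,G_l)$. We show by induction that w.h.p. $\Gamma=G_l/\epsilon^2$ satisfies the hypotheses of Lemma 4. The two upper bounds on $\Gamma$ follow from Lemma 1. For $l=1$, the lower bound is (A2).

Assume the claim for some $l<L$, and condition on the first $l-1$ layers. Put

$$\Sigma=\mathbb E\,\sigma(\mathbf z_1)\sigma(\mathbf z_1)^\top,\qquad D_l=\operatorname{diag}\big(\mathbb E\,\sigma'(\mathbf z_1)\big).$$

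Then $aI\preceq D_l\preceq(a+C\epsilon^2)I$. Lemma 4 gives $\Sigma\succeq c\epsilon^6I$, and the first Hermite component gives $\Sigma\succeq D_lG_lD_l$.

The vectors $\mathbf h_s=\Sigma^{-1/2}\sigma(\mathbf z_s)$ satisfy $\mathbb E\,\mathbf h_s\mathbf h_s^\top=I$. Replace $\mathbf h_s$ by zero when $\|\mathbf h_s\|^2>16m/\delta$, an event of probability at most $\delta/16$. By Lemma 4, the truncated vectors satisfy the hypothesis of Lemma 5 with $d=T$, $H=m$ and a small constant $t$. They satisfy its norm bound with $D=16/\delta$. Hence w.h.p. $G_{l+1}\succeq c\Sigma$, and so

$$G_{l+1}\succeq c\epsilon^6I,\qquad G_{l+1}\succeq cD_lG_lD_l.\tag{14}$$

The Schur product theorem now gives $G_{l+1}^{\circ3}\succeq cD_l^3G_l^{\circ3}D_l^3\succeq c\epsilon^6I$. This closes the induction. In particular, $\|\Phi_{L-1}(\mathbf w_0)\mathbf v\|\ge c\epsilon^3\|\mathbf v\|$ for all $\mathbf v$.

Iterating (14) gives $G_L\succeq c\bar DG_1\bar D$, where $\bar D=D_1\cdots D_{L-1}$ satisfies $\|\bar D-a^{L-1}I\|\le C\epsilon^2$. Hence

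$$\epsilon\|\hat Y\mathbf v\|\le C\|\Phi_{L-1}(\mathbf w_0)\mathbf v\|+C\epsilon^3\gamma\|\mathbf v\|.$$

For $\mathbf w$ in the ball, (5), Lemma 1(3) and (A3) then give

$$\|(\Phi_{L-1}(\mathbf w)-\Phi_{L-1}(\mathbf w_0))\mathbf v\|\le\frac{CR}{\sqrt m}\,\epsilon\|\hat Y\mathbf v\|+CR\zeta\epsilon^3\|\mathbf v\|\le o(1)\,\|\Phi_{L-1}(\mathbf w_0)\mathbf v\|.$$

Thus $G_L\succeq c\epsilon^6I$ throughout the ball. ∎
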